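# The generic range of simultaneous diagonalization for coupled decompositions in multilinear rank-$(L,L,1)$ terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupled decomposition of $N$ tensors into $R$ multilinear rank-$(L,L,1)$ terms can be computed by simultaneous diagonalization if the common factor and a certain structured matrix have full column rank. For tensors of formats $I_n\times J_n\times K$, the second condition requires
$$\binom{R+L}{L+1}-R\le\sum_{n}\binom{I_n}{L+1}\binom{J_n}{L+1}.$$
We study the converse for generic factors and noise-free data. We prove that this count is exactly sufficient once $R$ exceeds an explicit bound that depends only on $L$ and the largest format. For fixed $L$ we prove that it is asymptotically sufficient if $I_nJ_n\le R$ and $I_n,J_n=o(R)$ for all $n$. This covers any $N\ge(L+1)!$ large tensors of equal format. The count is also asymptotically sufficient for a single large tensor with $L\le3$. Finally, if all $I_n,J_n\ge4(L+1)$, it gives the largest admissible $R$ up to an absolute constant factor, for all $L$ and $N$.

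**Key words.** coupled decompositions, canonical polyadic decomposition, block term decomposition, simultaneous diagonalization, compound matrix, generic rank

**AMS subject classifications.** 15A23, 15A69, 14M12

## 1. Introduction

Tensors that share a factor matrix can have a unique joint decomposition even if none of their individual decompositions is unique [11]. Sørensen, Domanov, and De Lathauwer [12] showed how to compute such a decomposition by linear algebra. Their simultaneous diagonalization (SD) method handles the coupled canonical polyadic decomposition (CPD) and the coupled block term decomposition (BTD) in multilinear rank-$(L,L,1)$ terms. Its guarantee requires that a matrix $\mathbf E$, built from compound matrices of the factors, have full column rank. To know how much coupling helps the computation, one has to know for how many terms this condition holds.

The natural guess is that $\mathbf E$ generically has full column rank as soon as it has at least as many rows as columns. For one $I\times J\times K$ tensor and $L=1$ this was asserted in [3]. Johnston, Lovitz, and Vijayaraghavan [9] found an error in the proof and established the range $R\le(I-1)(J-1)/4$. Dastidar, Weicht, and Wein [2] raised this to $(I-1)(J-2)/2$ and conjectured that the true limit is asymptotically $IJ/\sqrt2$.

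For one tensor and general $L$, the count is listed in [4, Table 1.1] as valid upon verification, with no exceptions reported. The proved range [9, Corollary 4] is about $IJ/((L+1)!)^2$, whereas the count suggests the order $IJ/L$. The general theorem of [9] also applies to $N$ coupled tensors, but for equal formats its bound does not increase with $N$. We know of no earlier bound for the SD condition that does.

In this paper we prove that the count is the correct answer in three regimes.

- For many small tensors it is exactly correct.
- For fixed $L$ it is asymptotically correct if no frontal slice has more than $R$ entries and all $I_n,J_n$ are $o(R)$. In particular, $N\ge(L+1)!$ large tensors of equal format admit about $(N/(L+1)!)^{1/(L+1)}IJ$ terms.
- For one large tensor it is asymptotically correct if $L\le3$.

If all $I_n,J_n\ge4(L+1)$, we also obtain the range up to an absolute constant, which removes the factorial loss in [9]. We do not prove that the count is sufficient for every format.

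The paper is organized as follows. Section 2 recalls the SD condition and states the results. Section 3 treats many small tensors. Section 4 gives the bound that is uniform in $L$ and $N$. Section 5 proves the asymptotic results. Section 6 concludes the paper.

### 1.1. Notation

The symbols $\circ$ and $\odot$ denote the outer and Khatri–Rao products. We write $C_n^k$ for the binomial coefficient, $\mathcal C_k(\mathbf A)$ for the $k$th compound matrix, $\mathbf e_i$ for a unit vector, and $[R]=\{1,\dots,R\}$. A $k$-minor is a $k\times k$ minor, and a cell is a position in a matrix. The nullity of a matrix is the dimension of its kernel. A property is generic if it holds outside a proper algebraic subset of the parameter space. We work over $\mathbb C$; the results then also hold for generic real factors. Throughout, $d=L+1\ge2$.

## 2. Coupled BTD and the SD condition

We consider tensors
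$$\mathcal X^{(n)}=\sum_{r=1}^R\big(\mathbf A^{(r,n)}\mathbf B^{(r,n)T}\big)\circ\mathbf c^{(r)}\in\mathbb C^{I_n\times J_n\times K},\qquad n\in[N],\tag{2.1}$$
where $\mathbf A^{(r,n)}$ and $\mathbf B^{(r,n)}$ have $L$ columns and $I_n,J_n\ge d$. The case $L=1$ is the coupled CPD. Put $\mathbf A^{(n)}=[\mathbf A^{(1,n)},\dots,\mathbf A^{(R,n)}]$, and define $\mathbf B^{(n)}$ likewise.

Let $\Omega$ be the set of monomials of degree $d$ in $x_1,\dots,x_R$ other than $x_1^d,\dots,x_R^d$. Let $\mathbf P$ be the zero-one matrix whose row $\{i_1<\dots<i_d\}\subseteq[RL]$ has its only one in column $x_{\lceil i_1/L\rceil}\cdots x_{\lceil i_d/L\rceil}\in\Omega$. Define
$$\mathbf E=\begin{bmatrix}\mathcal C_d(\mathbf A^{(1)})\odot\mathcal C_d(\mathbf B^{(1)})\\ \vdots\\ \mathcal C_d(\mathbf A^{(N)})\odot\mathcal C_d(\mathbf B^{(N)})\end{bmatrix}\mathbf P.$$
If $\mathbf E$ and $[\mathbf c^{(1)},\dots,\mathbf c^{(R)}]$ have full column rank, then (2.1) is unique and is computed by the SD method [12, subsection 5.2.3].

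The $n$th block of $\mathbf E$ has $w_n=C_{I_n}^dC_{J_n}^d$ rows. With $W=\sum_nw_n$, full column rank therefore requires
$$|\Omega|=C_{R+L}^{L+1}-R\le W.\tag{2.2}$$
Let $R^*$ be the largest $R$ that satisfies (2.2). Let $R_{\rm SD}$ be the largest $R$ for which $\mathbf E$ generically has full column rank. Then $R_{\rm SD}\le R^*$. Deleting a term deletes columns of $\mathbf E$, so full column rank is generic for every $R\le R_{\rm SD}$. We will use the estimate
$$|\Omega|\ge C_{R+L-1}^d\ge(R-1)R^L/d!.\tag{2.3}$$

### 2.1. Polynomial representation

Consider the matrices of linear forms
$$\mathbf M^{(n)}(\mathbf x)=\sum_{r=1}^Rx_r\,\mathbf A^{(r,n)}\mathbf B^{(r,n)T}.$$
Their coefficient matrices are arbitrary matrices of rank at most $L$.

**Lemma 2.1.** *The rows of $\mathbf E$ are the coefficient vectors of the $d$-minors of $\mathbf M^{(1)},\dots,\mathbf M^{(N)}$. Hence $\mathbf E$ has full column rank if and only if these minors span the same space as $\Omega$.*

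*Proof.* We have $\mathbf M^{(n)}=\mathbf A^{(n)}\mathbf D\mathbf B^{(n)T}$, where $\mathbf D$ is diagonal and contains each $x_r$ exactly $L$ times. By the Binet–Cauchy formula, $\mathcal C_d(\mathbf M^{(n)})=\mathcal C_d(\mathbf A^{(n)})\mathcal C_d(\mathbf D)\mathcal C_d(\mathbf B^{(n)})^T$. The diagonal of $\mathcal C_d(\mathbf D)$ equals $\mathbf P$ times the vector of the monomials in $\Omega$. ∎

We repeatedly use three standard facts. The generic rank of a polynomial matrix is its largest rank. Finitely many generic properties hold simultaneously. Rank cannot increase in a limit.

### 2.2. Main results

**Theorem 2.2** (many small tensors). *Let $w=\max_nw_n$ and $R>d!\,(2d)^Lw$. Then $\mathbf E$ generically has full column rank if and only if (2.2) holds. In particular, $R_{\rm SD}=R^*$ whenever $R^*>d!\,(2d)^Lw$.*

**Theorem 2.3** (coupled tensors). *Fix $L$. Consider a sequence of collections of formats, with $N$ allowed to vary, such that $R^*\to\infty$ and*
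$$\max_nI_nJ_n\le(1+o(1))R^*,\qquad\max_n\max(I_n,J_n)=o(R^*).$$
*Then $R_{\rm SD}/R^*\to1$.*

If $I_nJ_n<R$, then $\mathcal X^{(n)}$ alone does not even determine the column space of the common factor. Apart from its second hypothesis, Theorem 2.3 thus covers the whole regime in which this is the case for every tensor. For a fixed number $N\ge d!$ of equal formats and $\min(I,J)\to\infty$, it gives
$$R_{\rm SD}\sim(N/d!)^{1/d}\,IJ.$$

**Theorem 2.4** (a single tensor). *Fix $L$, let $N=1$, and let $\min(I,J)\to\infty$. If $L\le3$, then $R_{\rm SD}\sim R^*\sim(d!)^{-1/d}IJ$. If $L\ge4$, then $R_{\rm SD}\ge(1-o(1))IJ/d\ge(1/\mathrm e-o(1))R^*$.*

The table compares the asymptotic coefficients of $IJ$ for a single tensor. For $L=1$ our constant is the one conjectured in [2].

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bounds in [2, 9] | $1/2$ | $1/36$ | $1/576$ | $1/14400$ |
| Theorem 2.4 | 0.707 | 0.550 | 0.452 | 0.200 |
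| Upper bound (2.2) | 0.707 | 0.550 | 0.452 | 0.384 |

**Theorem 2.5** (uniform bound). *Let $L$ and $N$ be arbitrary, and let $I_n,J_n\ge4d$ for all $n$. Put $\Lambda=\big(\sum_n(I_nJ_n)^d\big)^{1/d}$. Then*
$$\Big\lfloor\frac{\Lambda}{174\,d}\Big\rfloor\le R_{\rm SD}\le R^*\le1+\frac{\mathrm e\,\Lambda}{d}.$$

## 3. Many small tensors

We bound the dimension of the set of pairs formed by the factors and a kernel vector of $\mathbf E$. Such counts are used for generic forms in [8]. Here the vectors that impose few conditions on the factors are controlled by two further devices: a Sidon-type weighting (cf. [1]) and a Vandermonde code on each level set (cf. Roth [10]).

Put $Q=(2dR)^L$. Given weights $\omega(r)$ for the variables, the weight of a monomial is the sum of the weights of its factors.

**Lemma 3.1.** *Let $R>L$. There are integer weights such that the monomials of degree $d$ take at most $Q$ different weights, and two distinct monomials of equal weight have no variable in common.*

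*Proof.* Choose a prime $p$ with $R\le p\le2R$, and put
$$\omega(r)=\sum_{j=1}^L(r^j\bmod p)\,(dp)^{j-1}.$$
Adding $d$ such numbers in base $dp$ produces no carries. The sum is therefore below $(dp)^L\le Q$, and it determines the first $L$ power sums of the indices modulo $p$.

Suppose that two monomials of equal weight share a variable. Cancel it. We obtain two multisets of $L$ indices with the same first $L$ power sums modulo $p$. Since $p>L$, Newton's identities show that they coincide. ∎

Let $\Theta_n$ be the vector space of pairs $(\mathbf A^{(n)},\mathbf B^{(n)})$, and let $\mathbf E_n$ be the $n$th block of $\mathbf E$. For $\mathbf y\in\mathbb C^\Omega$, let $c_n(\mathbf y)$ be the codimension in $\Theta_n$ of the cone defined by $\mathbf E_n\mathbf y=\mathbf 0$.

For $\mathbf y\neq\mathbf 0$, let $\bar{\mathbf y}$ retain only the entries of $\mathbf y$ whose weight is the largest one on its support. Let $\nu(\mathbf y)$ be the number of nonzero entries of $\bar{\mathbf y}$.

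**Lemma 3.2.** *If $\mathbf y\ne\mathbf 0$, then $c_n(\mathbf y)\ge\min(w_n,\nu(\mathbf y))$.*

*Proof.* Let $D=\min(w_n,\nu(\mathbf y))$. Choose $D$ monomials $\mu_1,\dots,\mu_D$ in the support of $\bar{\mathbf y}$ and $D$ distinct $d\times d$ submatrices. Assign the $d$ factors of $\mu_i$ to the $d$ diagonal cells of the $i$th submatrix. Each variable belongs to at most one $\mu_i$ and receives at most $L$ cells.

If a variable $x_r$ of $\mu_i$ receives the cells $(a_1,b_1),\dots,(a_j,b_j)$, put
$$\mathbf A^{(r,n)}=\tau_i[\mathbf e_{a_1},\dots,\mathbf e_{a_j},\mathbf 0],\qquad\mathbf B^{(r,n)}=\tau_i[\mathbf e_{b_1},\dots,\mathbf e_{b_j},\mathbf 0].$$
Set all other factors to zero. As $\tau_1,\dots,\tau_D$ vary, this defines a $D$-dimensional subspace $U\subseteq\Theta_n$.

On $U$, the monomial $\mu_i$ occurs only in the $i$th chosen minor, with coefficient $\tau_i^{2d}$. The other monomials in the support of $\bar{\mathbf y}$ do not occur, because they share no variable with the $\mu_i$. Hence $\mathbf E_n\bar{\mathbf y}$ has no zero on the unit sphere of $U$.

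Let $g_t$ multiply each $\mathbf A^{(r,n)}$ by $t^{\omega(r)}$. After division by a power of $t$, the vector $\mathbf E_n(g_t\theta)\mathbf y$ converges to $\mathbf E_n(\theta)\bar{\mathbf y}$ as $t\to\infty$, uniformly for $\theta$ on that sphere. For large $t$, the subspace $g_tU$ therefore meets the cone $\{\mathbf E_n\mathbf y=\mathbf 0\}$ only at the origin. So the cone has codimension at least $D$. ∎

*Proof of Theorem 2.2.* Only sufficiency needs a proof. By (2.2), (2.3), and the assumption on $R$, we have $W\ge|\Omega|\ge wQ$.

The codimension of $\{\mathbf E\mathbf y=\mathbf 0\}$ in $\Theta=\prod_n\Theta_n$ is $c(\mathbf y)=\sum_nc_n(\mathbf y)$. By semicontinuity of dimension in a family of cones, the set $Y_j=\{\mathbf y:c(\mathbf y)\le j\}$ is a closed cone. We claim that
$$\dim Y_j\le j\qquad\text{for all }j\ge0.\tag{3.1}$$

For $j\ge W$ this follows from $|\Omega|\le W$. For $j<W$, put $f(D)=\sum_n\min(w_n,D)$ and choose $0\le D<w$ with $f(D)\le j<f(D+1)$. Note that $f(D)\ge DW/w\ge DQ$.

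On each set of monomials of equal weight, impose on the corresponding entries of $\mathbf y$ the $D$ equations given by a Vandermonde matrix with distinct nodes. This defines a subspace of codimension at most $DQ$. Every nonzero $\mathbf y$ in it has $\nu(\mathbf y)\ge D+1$, and so $c(\mathbf y)\ge f(D+1)>j$ by Lemma 3.2. The subspace thus meets $Y_j$ only at the origin. Hence $\dim Y_j\le DQ\le j$, which proves (3.1).

Consider the pairs $([\mathbf y],\theta)\in\mathbb P(\mathbb C^\Omega)\times\Theta$ with $\mathbf E(\theta)\mathbf y=\mathbf 0$. Those with $c(\mathbf y)=j$ form a set of dimension at most $(j-1)+(\dim\Theta-j)<\dim\Theta$. Consequently, a generic $\theta$ belongs to no such pair. ∎

## 4. A bound that is uniform in $L$ and $N$

### 4.1. Single tensor

We need two explicit matrices in $ab$ variables $x_{ij}$, $i\in[a]$, $j\in[b]$. The first consists of classical banded Toeplitz blocks. The second is a variant of the construction in [2].

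**Lemma 4.1.** *For $k\ge1$ there is an $(a+k-1)\times kb$ matrix of linear forms, with coefficient matrices of rank $k$, whose $k$-minors span all forms of degree $k$.*

*Proof.* Index the columns by $(j,t)$, $0\le t<k$. Put $x_{ij}$ in row $i+t$ of column $(j,t)$, and put zeros elsewhere. Give $x_{ij}$ the weight $i^2$.

Given a monomial $\prod_tx_{i_tj_t}$ with $i_0\le\dots\le i_{k-1}$, take the minor with rows $i_t+t$ and columns $(j_t,t)$. The term of a permutation $\pi$ is either zero or has weight $\sum_t(i_{\pi(t)}+\pi(t)-t)^2$. The sequence $i_t+t$ is strictly increasing, so this weight is smallest exactly for the identity. The identity gives the prescribed monomial. Downward induction on the weight completes the proof. ∎

**Lemma 4.2.** *There is an $(a+1)\times2b$ matrix of linear forms, with coefficient matrices of rank one, whose $2$-minors span all products of two distinct variables.*

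*Proof.* Index the rows by $0,\dots,a$ and the columns by $1,\dots,b,1',\dots,b'$. Give $x_{ij}$ the coefficient matrix $(\mathbf e_i+j\mathbf e_0)(\mathbf e_j+i\mathbf e_{j'})^T$.

For distinct $i,k\in[a]$, the rows $i,k$ yield
$$x_{ij}x_{kl}-x_{il}x_{kj}\qquad\text{and}\qquad k\,x_{ij}x_{kl}-i\,x_{il}x_{kj},$$
from the columns $j,l$ and $j,l'$, respectively. These span all products of variables with different first indices, including the case $j=l$. Modulo such products, the rows $i,0$ and the columns $j\ne l$ yield $(l-j)x_{ij}x_{il}$. ∎

**Proposition 4.3.** *If $N=1$, $I,J\ge4d$, and $R\le IJ/(16d)$, then $\mathbf E$ generically has full column rank.*

*Proof.* Let $\mathbf M$ be block diagonal with blocks of sizes $\lfloor I/2\rfloor\times\lfloor J/2\rfloor$ and $\lceil I/2\rceil\times\lceil J/2\rceil$. In the first block use Lemma 4.1 with $k=L-1$, or zero if $L=1$. In the second block use Lemma 4.2.

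The first construction accommodates at least $(I/4)\cdot J/(4d)$ variables, and the second at least $(I/4)(J/8)$. So both can be used with $x_1,\dots,x_R$, after padding with zeros and setting surplus variables to zero. Each coefficient matrix of $\mathbf M$ has rank at most $L$.

Every monomial in $\Omega$ is the product of two distinct variables and a monomial of degree $L-1$. Hence it lies in the span of the $d$-minors of $\mathbf M$, and Lemma 2.1 applies. ∎

### 4.2. Coupled tensors

*Proof of Theorem 2.5.* By (2.3), $(R^*-1)^d\le d!\,W\le\Lambda^d/d!$. Together with $d!\ge(d/\mathrm e)^d$, this gives the upper bound.

For the lower bound, let $R\le\Lambda/(174d)\le\Lambda/(64\mathrm ed)$. Let $\ell_n\ge1$ be the largest power of two not exceeding $I_nJ_n/(16d^2)$, and order the tensors so that $\ell_1\ge\ell_2\ge\cdots$. By Proposition 4.3, the minors of tensor $n$ can be made to span the monomials of $\Omega$ in any prescribed set of at most $d\ell_n$ variables. If $d\ell_1\ge R$, we are done. Assume therefore that $d\ell_1<R$.

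We cover the tuples $1\le r_1\le\dots\le r_d\le R$ by dyadic cubes of integer points. At step $n$, take an uncovered tuple, if there is one, and choose the dyadic cube of side $\ell_n$ that contains it. The chosen cubes are pairwise disjoint. They lie in the union of the dyadic cubes of side $\ell_1$ that contain some tuple, and this union has volume at most
$$C_{\lceil R/\ell_1\rceil+d-1}^d\,\ell_1^d\le(R+d\ell_1)^d/d!\le(2R)^d/d!.$$
On the other hand,
$$\sum_n\ell_n^d>\Big(\frac{\Lambda}{32d^2}\Big)^d\ge\Big(\frac{2\mathrm eR}{d}\Big)^d\ge\frac{(2R)^d}{d!}.$$
So all tuples are covered before the tensors run out. The $n$th cube involves at most $d\ell_n$ variables, which we assign to tensor $n$. The minors then span $\Omega$. ∎

## 5. Asymptotic results

In this section $L$ is fixed. We first show that it is enough to span almost all monomials. We then do this for coupled tensors and for a single tensor.

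### 5.1. Auxiliary results

For $2\le s\le d$, let $\Omega_s\subseteq\Omega$ consist of the monomials with exactly $s$ distinct variables. Let $\mathbf E^{[s]}$ be the corresponding column submatrix of $\mathbf E$. The next lemma plays the role that Green's hyperplane restriction theorem [5] plays for generic linear sections.

**Lemma 5.1.** *Consider a sequence of formats and integers $R\to\infty$. Suppose that the generic nullity of $\mathbf E^{[s]}$ is $o(R^s)$ for each $s\in\{2,\dots,d\}$. Then $R_{\rm SD}\ge(1-o(1))R$.*

*Proof.* Suppose that $R_0=R_{\rm SD}+1\le(1-\varepsilon)R$ along a subsequence, for some $\varepsilon>0$. Among the monomials in the first $R_0$ variables, choose a minimal set $\Gamma$ whose columns are generically dependent. Let $\mu\in\Gamma$ have the largest number $s$ of distinct variables. We may assume that $s$ is constant along the subsequence.

For each $s$-subset $T$ of $\{R_0+1,\dots,R\}$, rename the variables of $\mu$ to those of $T$ and keep the other variables. By symmetry of the terms, this turns $\Gamma$ into a minimal generically dependent set $\Gamma_T$. It contains a monomial $\mu_T$ whose set of variables is $T$, and $\mu_T\notin\Gamma_{T'}$ for $T'\ne T$.

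For generic factors, the kernel vectors supported on the sets $\Gamma_T$ are therefore independent. They involve only $\Omega_2,\dots,\Omega_s$. Deleting the $O(R^{s-1})$ columns outside $\Omega_s$ shows that $\mathbf E^{[s]}$ has nullity at least $C_{R-R_0}^s-O(R^{s-1})$. This contradicts the assumption. ∎

Let $\mathcal S_k$ be the span of the $C_R^k$ squarefree monomials of degree $k$. If all coefficient matrices have rank at most one, then the $k$-minors lie in $\mathcal S_k$. Let
$$\varrho_k(R;I_n\times J_n)$$
be the largest dimension of the span of the $k$-minors of $N$ such matrices, of sizes $I_n\times J_n$, in $R$ variables. This dimension is attained generically, and it is nondecreasing in $R$, $I_n$, and $J_n$. Here we allow arbitrary sizes $I_n,J_n\ge0$.

**Lemma 5.2.** *Let $2\le s\le d$, $m=d-s$, and $g=C_{d-1}^{s-1}$. Let $h_1,\dots,h_g$ be forms of degree $m$ whose restrictions to any $s$ variables are a basis of the forms of degree $m$ in these variables. Suppose that, for some choice of factors, the span of the $d$-minors contains $h_1Z_1,\dots,h_gZ_g$, where each $Z_j\subseteq\mathcal S_s$ is a subspace of codimension $o(R^s)$. Then the generic nullity of $\mathbf E^{[s]}$ is $o(R^s)$.*

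*Proof.* Write $x_T=\prod_{r\in T}x_r$ for an $s$-set $T$. The coordinate projection of $h_jx_T$ onto the span of $\Omega_s$ is $(h_j|_T)\,x_T$. Hence projecting $\sum_jh_jz_j$ defines an isomorphism from $(\mathcal S_s)^g$ onto that span. The row space of $\mathbf E^{[s]}$ contains the image of $Z_1\times\dots\times Z_g$. ∎

### 5.2. Coupled tensors

We begin with a recursion on the size of the minors, in the spirit of the Horace method [7].

**Lemma 5.3.** *Let $k\ge2$. For each $n$, let $a_n:[T]\to\{0,\dots,I_n\}$ take each nonzero value at most $K_n$ times. Put $i_n(y)=\max(a_n(y)-1,0)$. Then*
$$\varrho_k\big(R+T;I_n\times(J_n+K_n)\big)\ge\varrho_k(R;I_n\times J_n)+\sum_{y=1}^T\varrho_{k-1}\big(R;i_n(y)\times J_n\big).$$

*Proof.* Fill the first $J_n$ columns generically with the $R$ old variables, using rank-one coefficient matrices. Then all dimensions on the right-hand side are attained simultaneously, with the leading $i_n(y)$ rows used for the $y$th summand.

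If $a=a_n(y)\ne0$, put $t^az_y$ in row $a$ of one of the $K_n$ new columns of matrix $n$, where $z_y$ is a new variable. By the assumption on $a_n$, this can be done so that no cell is used twice. The remaining new entries are zero.

Take a $k$-minor whose last row and last column are those of this cell and whose other columns are old. Expansion along the last column gives $t^az_y\Delta+O(t^{a-1})$. Here $\Delta$ can be any $(k-1)$-minor of the leading $(a-1)\times J_n$ submatrix.

Divide by $t^a$ and let $t\to\infty$. The limits belonging to different $y$, and the old $k$-minors, involve disjoint sets of monomials. Their dimensions therefore add. ∎

To lose nothing in Lemma 5.3, each summand must have about as many minors as monomials. We arrange this with the following theorem of Wang and Wang.

**Theorem 5.4** ([13, Theorem 3.2]). *Consider $N$ probability laws with nonincreasing densities on their supports $[0,b_n]$ and with means $\mu_n$. If*
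$$\max_nb_n\le\sum_n\mu_n\le\sum_nb_n-\max_nb_n,$$
*then there are random variables with these laws whose sum is almost surely constant.*

Since $\mu_n\le b_n/2$, the first inequality implies the second.

**Lemma 5.5.** *Let $k\ge2$, $0<p_n\le1$, and $\sum_np_n^k=k!$. There are random variables $u_n$, having density one on $(0,p_n]$ and mass $1-p_n$ at zero, such that $\sum_nu_n^{k-1}=(k-1)!$ almost surely.*

*Proof.* The prescribed law of $u_n^{k-1}$ has a possible atom at zero and a nonincreasing density on $(0,b_n]$, where $b_n=p_n^{k-1}$. It is therefore a mixture of uniform laws on intervals $[0,c]$, $0\le c\le b_n$. The means satisfy
$$\sum_np_n^k/k=(k-1)!\ge\max_nb_n.$$
Replace $c$ by $\max(c,\varepsilon)$ for a small $\varepsilon>0$. This removes the atoms and does not decrease the means, so Theorem 5.4 applies. Any weak limit of the resulting joint laws as $\varepsilon\to0$ has the required properties. ∎

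**Proposition 5.6.** *Fix $k\ge1$, $N$, and $p_n\in[0,1]$ with $\sum_np_n^k\le k!$. Let $R\to\infty$ and $I_nJ_n/R\to p_n$, and let $I_n,J_n\to\infty$ whenever $p_n>0$. Then*
$$\varrho_k(R;I_n\times J_n)=\Big(\sum_n\frac{p_n^k}{(k!)^2}+o(1)\Big)R^k.$$

*Proof.* The right-hand side is the number of minors, so only the lower bound needs a proof. We use induction on $k$. For $k=1$, put distinct variables in as many cells as possible.

Let $k\ge2$. Discard the matrices with $p_n=0$. We may assume that $\sum_np_n^k=k!$. Indeed, we can add finitely many matrices to achieve equality, and independence of the minors up to $o(R^k)$ passes to a subfamily. We must then prove that $\varrho_k\ge(1-o(1))R^k/k!$.

Fix a large integer $q$, and put
$$T=\lfloor R/q\rfloor,\qquad H_n=\lfloor I_n/q\rfloor,\qquad K_n=\lfloor J_n/q\rfloor.$$
Take $u_n$ from Lemma 5.5, and define $j_n=\lfloor qu_n/p_n\rfloor$ and $v_n=p_nj_n/q$. Then $u_n-1/q\le v_n\le u_n$. Hence
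$$\sum_nv_n^{k-1}\le(k-1)!\quad\text{almost surely},\qquad\mathbb E\sum_nv_n^{k-1}\ge(k-1)!-Nk/q.\tag{5.1}$$

For each value $\mathbf j$ of the vector $(j_n)$, with probability $\pi_{\mathbf j}>0$, declare $\lfloor(1-1/q)\pi_{\mathbf j}T\rfloor$ indices $y\in[T]$ to be of type $\mathbf j$. If $y$ has type $\mathbf j$ and $j_n\ge1$, choose $a_n(y)$ in the band $\{j_nH_n+1,\dots,(j_n+1)H_n\}$. Otherwise put $a_n(y)=0$.

For $1\le j<q$ we have $\Pr(j_n=j)=p_n/q$. So at most $(1-1/q)p_nT/q$ indices are sent to a band, whereas $H_nK_n=(1+o(1))p_nT/q$. For large $R$ we can thus use each row at most $K_n$ times.

For $g=1,\dots,q-1$, apply Lemma 5.3 with $gT$ old variables and $gK_n$ old columns. An index of type $\mathbf j$ contributes at least $\varrho_{k-1}(gT;j_nH_n\times gK_n)$. The ratio of the number of cells to the number of variables in this expression tends to $v_n\le1$. By (5.1), the induction hypothesis applies to each of the finitely many types. Step $g$ therefore gains at least
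$$(1-O(1/q))\,T\,\frac{(gT)^{k-1}}{(k-1)!}-o(R^k).$$
Summing over $g$ gives $\varrho_k\ge(1-O(1/q))R^k/k!-o(R^k)$, where the constant in $O(1/q)$ depends only on $k$ and $N$. Now let $q\to\infty$. ∎

Small matrices can be added one at a time.

**Lemma 5.7.** *Let $R\ge2k$, and let $Z\subseteq\mathcal S_k$ have codimension at least $\theta C_R^k>0$. Let $\kappa$ be a positive integer with $\kappa IJ\le R$. There is an $I\times J$ matrix, with coefficient matrices of rank at most one, whose $k$-minors increase the dimension of $Z$ by at least*
$$\frac{C_I^kC_J^k}{\beta+1/(\kappa\theta)},\qquad\beta=\frac{C_R^k}{C_{R-k}^k}.$$

*Proof.* Under the substitution $x_r\mapsto t^{2^r}x_r$, the subspace $Z$ converges as $t\to\infty$ to the span of its leading monomials. The substitution preserves the admissible matrices. So it suffices to treat the case in which $Z$ is spanned by monomials. Let $\mathcal Y$ be the set of the remaining squarefree monomials, and put $\theta'=|\mathcal Y|/C_R^k\ge\theta$.

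Assign an ordered list of $\kappa$ variables to each cell, uniformly at random without replacement. Let each entry be the sum of its variables. Distinct minors then have disjoint supports. The gain in dimension is thus the number of minors that contain a monomial of $\mathcal Y$.

Fix a minor. The $j$th variables of its diagonal cells form one of its monomials. Let $\xi$ count the $j\in[\kappa]$ for which this monomial lies in $\mathcal Y$. Each of these monomials is uniformly distributed, and any two form a uniformly distributed disjoint pair. Hence $\mathbb E\xi=\kappa\theta'$ and $\mathbb E\xi^2\le\kappa\theta'+\beta\kappa^2\theta'^2$. It follows that
$$\Pr(\xi>0)\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac1{\beta+1/(\kappa\theta)}.$$
Averaging over the assignments proves the lemma. ∎

**Proposition 5.8.** *Fix $k\ge2$ and let $R\to\infty$, with $N$ allowed to vary. Suppose that*
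$$\max_nI_nJ_n\le(1+o(1))R,\qquad\max_n\max(I_n,J_n)=o(R),\qquad\sum_nC_{I_n}^kC_{J_n}^k\ge(1-o(1))C_R^k.$$
*Then $\varrho_k(R;I_n\times J_n)=(1-o(1))C_R^k$.*

*Proof.* Fix $0<\eta<1/2$, and call matrix $n$ large if $I_nJ_n\ge\eta R$. By the second hypothesis, both dimensions of the large matrices tend to infinity. If there are more than $\lceil k!/\eta^k\rceil$ large matrices, keep only that many. It suffices to argue along a subsequence on which their number is constant and $I_nJ_n/R\to p_n\in[\eta,1]$.

If $\sum_np_n^k\ge k!$, delete a fixed fraction of the columns to obtain equality, and apply Proposition 5.6.

Otherwise no matrix has been discarded, and by Proposition 5.6 the minors of the large matrices are independent up to $o(R^k)$. Add the other matrices one at a time, using Lemma 5.7 with $\theta=\sqrt\eta$ and $\kappa=\lfloor1/\eta\rfloor$. As long as the codimension is at least $\sqrt\eta\,C_R^k$, each matrix contributes at least a fraction $1-2\sqrt\eta-o(1)$ of its minors. The final codimension is therefore at most $(2\sqrt\eta+o(1))C_R^k$. Since $\eta$ is arbitrary, the result follows. ∎

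*Proof of Theorem 2.3.* Put $R=R^*$, so that $W\ge C_R^d$. We verify the assumption of Lemma 5.1. For $s=d$ it follows directly from Proposition 5.8.

Let $2\le s<d$, $m=d-s$, and $g=C_{d-1}^{s-1}$. Delete $m$ rows and $m$ columns from matrix $n$, and let $w_n'=C_{I_n-m}^sC_{J_n-m}^s$ be its remaining number of $s$-minors. The identity $C_I^dC_d^m=C_I^mC_{I-m}^s$ gives $w_n'\ge w_n(d!/s!)^2/(I_nJ_n)^m$. Therefore
$$\sum_nw_n'\ge(1-o(1))\frac{d!}{s!}C_R^s\ge(1-o(1))\Big(1+\frac1s\Big)g\,C_R^s,$$
where we used $d!/s!=m!\,(d/s)\,g$. Also,
$$w_n'\le\frac{(I_nJ_n)^s}{(s!)^2}\le(1+o(1))\frac{C_R^s}{s}.$$
We can thus split the tensors greedily into $g$ groups, each with $\sum w_n'\ge C_R^s$.

Choose generic linear forms $\ell_1,\dots,\ell_g$. Since powers of linear forms span all forms, the $h_j=\ell_j^m$ satisfy the basis assumption of Lemma 5.2. For $n$ in group $j$, take
$$\mathbf M^{(n)}=\begin{bmatrix}\ell_j\mathbf I_m&\mathbf 0\\ \mathbf 0&\widetilde{\mathbf M}^{(n)}\end{bmatrix},$$
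where $\widetilde{\mathbf M}^{(n)}$ has generic rank-one coefficient matrices. The coefficient matrices of $\mathbf M^{(n)}$ have rank at most $m+1\le L$.

By Proposition 5.8, the $s$-minors of the $\widetilde{\mathbf M}^{(n)}$ in group $j$ span a subspace $Z_j\subseteq\mathcal S_s$ of codimension $o(R^s)$. The span of the $d$-minors contains $h_jZ_j$. Lemmas 5.2 and 5.1 complete the proof. ∎

### 5.3. Single tensor

A single tensor has more cells than variables, so Proposition 5.6 does not apply. We use a block model instead.

Let $\mathbf D=(D_{ij})\in[0,1]^{k\times k}$. Let $V_{ij}\subseteq\mathbb C^{\alpha_i}\otimes\mathbb C^{\beta_j}$ be spanned by $\lfloor D_{ij}\alpha_i\beta_j\rfloor$ generic rank-one matrices. For a permutation $\pi$ of $[k]$, regard $\bigotimes_iV_{i\pi(i)}$ as a subspace of $\bigotimes_i\mathbb C^{\alpha_i}\otimes\bigotimes_j\mathbb C^{\beta_j}$. Define
$$\phi(\mathbf D)=\liminf\frac{\dim\sum_\pi\bigotimes_iV_{i\pi(i)}}{\prod_i\alpha_i\beta_i},$$
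where all $\alpha_i$ and $\beta_j$ tend to infinity.

Call $\mathbf D$ *complete* if $D_{i\pi(i)}=1$ for all $i$ and some $\pi$. In that case $\phi(\mathbf D)=1$. The next lemma splits one tensor factor, a device also used in [6].

**Lemma 5.9.** *The function $\phi$ is concave in each row and in each column of $\mathbf D$.*

*Proof.* Let $\mathbf D=\lambda\mathbf D'+(1-\lambda)\mathbf D''$ with $0<\lambda<1$, where the three matrices differ only in row $i$. Choose disjoint coordinate subspaces of $\mathbb C^{\alpha_i}$ of dimensions $\lfloor\lambda\alpha_i\rfloor$ and $\lfloor(1-\lambda)\alpha_i\rfloor$.

Each $V_{ij}$ has enough generators to be specialized so that it contains the subspace prescribed by $\mathbf D'$ on the first of these, and the subspace prescribed by $\mathbf D''$ on the second. Keep the other rows generic. The sum over $\pi$ then contains the direct sum of the two corresponding sums. Hence $\phi(\mathbf D)\ge\lambda\phi(\mathbf D')+(1-\lambda)\phi(\mathbf D'')$. Columns are treated in the same way. ∎

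A *move* writes a matrix as a convex combination of matrices with entries in $[0,1]$ that differ from it in one fixed row or column. Call $\mathbf D$ *reducible* if finitely many successive moves lead only to complete matrices. Then $\phi(\mathbf D)=1$ by Lemma 5.9. Call $\mathbf D$ *strongly reducible* if no move on its first row is needed. Column moves may still change that row.

Put $\gamma_k=(k!)^{-1/k}$ for $2\le k\le4$, and $\gamma_k=1/k$ for $k\ge5$. This sequence is decreasing.

**Lemma 5.10.** *The $k\times k$ matrix with all entries equal to $\gamma_k$ satisfies $\phi\ge k!\,\gamma_k^k$.*

*Proof.* For $k\ge5$, replace the columns successively by independent, uniformly random unit vectors. The result is complete with probability $k!/k^k$, and Lemma 5.9 gives the claim. For $k\le4$ we show that the matrix is reducible. Write $\gamma=\gamma_k$.

*Step 1: every $2\times2$ matrix with permanent one is reducible.* Move the first column to the endpoints of the segment on which the permanent remains one. At an endpoint, some entry of that column equals one. After a row permutation, the matrix is
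$$\begin{bmatrix}1&b\\c&1-bc\end{bmatrix}.$$
This matrix is strongly reducible. Indeed, its second row is $(1-c)(0,1)+c(1,1-b)$. The first alternative is complete. In the second, the first column is all ones and the second column is a convex combination of unit vectors. This settles $k=2$.

*Step 2: a smaller matrix.* For $k=3,4$ put
$$\sigma=k\gamma^2,\qquad\zeta=(k-1)\sigma-(k-2),\qquad\mathbf v=(1,\dots,1,\zeta)\in\mathbb R^{k-1}.$$
The triple $(\gamma,\sigma,\zeta)$ is approximately $(0.550,0.909,0.817)$ for $k=3$ and $(0.452,0.816,0.449)$ for $k=4$. In both cases $0<\sigma-\gamma<\zeta<1$.

Let $\mathbf G$ be the $(k-1)\times(k-1)$ matrix with first row $\mathbf v$ and all other entries $\gamma$. We show that $\mathbf G$ is strongly reducible. For $k=3$ its permanent is $6\gamma^3=1$, so Step 1 applies.

Let $k=4$. Move the second row to $(2\gamma,0,\gamma)$ or $(0,2\gamma,\gamma)$. By symmetry it suffices to treat the first. Put
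$$u=\frac{1-\gamma}{2\gamma}\approx0.607,\qquad z=u-\zeta\approx0.157,\qquad x=\frac{\gamma}{1-\gamma}\approx0.824.$$
The third row equals $(1-\gamma)(x,0,x(1-z))+\gamma(0,1,z)$. The two resulting matrices are
$$\begin{bmatrix}1&1&\zeta\\2\gamma&0&\gamma\\x&0&x(1-z)\end{bmatrix},\qquad\begin{bmatrix}1&1&\zeta\\2\gamma&0&\gamma\\0&1&z\end{bmatrix}.$$

In the first matrix, entry $(1,2)$ equals one. The complementary block has permanent $\gamma x(3-2z)=1$, because $2\gamma^2(2+\zeta)=24\gamma^4=1$. So Step 1 applies to that block.

In the second matrix, write row 2 as $(1-2\gamma)(0,0,1)+2\gamma(1,0,1-u)$. The first alternative is complete. In the other, the third column $(\zeta,1-u,z)^T$ sums to one, and replacing it by any unit vector gives a complete matrix.

*Step 3: reduction to $\mathbf G$.* Return to the constant $k\times k$ matrix, $k=3,4$, and put $t=k\gamma-1\in(0,1)$. Move the first column to the cyclic shifts of $(1,t,0,\dots,0)^T$. By symmetry, consider the unshifted one. The second row then equals
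$$(1-t)(0,\sigma,\dots,\sigma)+t(1,\sigma-\gamma,\dots,\sigma-\gamma).$$

In the first alternative, move the last $k-1$ entries of row 2 to the cyclic shifts of $\mathbf v$. Entry $(1,1)$ equals one, and its complementary block is $\mathbf G$ up to a column permutation. So the matrix is reducible.

In the second alternative, move the last $k-1$ entries of row 1 to the cyclic shifts of $\mathbf v-(\sigma-\gamma)(1,\dots,1)$. Up to a column permutation, we obtain $\mathbf G$ with its first row split into two nonnegative rows, preceded by the column $(1,1,0,\dots,0)^T$.

Now carry out the strong reduction of $\mathbf G$, splitting each entry of its first row in the same proportion throughout. All these steps are valid moves of the larger matrix. Each final matrix has a transversal of ones, except that one of these ones is split between rows 1 and 2. A column move puts it entirely in one of the two rows. The other row is matched with the first column, so the result is complete. ∎

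**Proposition 5.11.** *Fix $k\ge2$. If $\min(I,J)\to\infty$ and $R/(IJ)$ tends to a limit in $(0,\gamma_k]$, then $\varrho_k(R;I\times J)=(1-o(1))C_R^k$.*

*Proof.* By deleting columns we may assume that the limit is $\gamma_k$. Fix $q$, and take $q^2$ disjoint blocks of size $\alpha\times\beta$, arranged in a $q\times q$ grid, where $\alpha=\lfloor I/q\rfloor$ and $\beta=\lfloor J/q\rfloor$. Give each block $\lfloor\gamma_k\alpha\beta\rfloor$ variables of its own, with generic rank-one coefficient matrices supported in that block. This uses $R+o(R)$ variables. Adding or deleting $o(R)$ variables changes $\varrho_k$ by $o(R^k)$.

Choose $k$ block rows and $k$ block columns. Consider the minors that take one row from each chosen block row and one column from each chosen block column. Their monomials take one variable from each block of a transversal $\pi$. The coefficient vector of such a monomial is, up to sign, the tensor product of the $k$ coefficient matrices. The coefficient matrix of these minors therefore has column space $\sum_\pi\bigotimes_iV_{i\pi(i)}$. By Lemma 5.10, its rank is at least $(k!\,\gamma_k^k-o(1))(\alpha\beta)^k$.

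Different choices of block rows and block columns involve disjoint sets of monomials. Hence
$$\varrho_k\ge(C_q^k)^2\,k!\,\gamma_k^k(\alpha\beta)^k-o(R^k)=(1-O(1/q))R^k/k!-o(R^k).$$
Now let $q\to\infty$. ∎

*Proof of Theorem 2.4.* Put $R=\lfloor\gamma_dIJ\rfloor$. We again verify the assumption of Lemma 5.1. For $s=d$ it follows from Proposition 5.11.

For $2\le s<d$, put $m=d-s$ and let $\mathbf M$ be block diagonal. Its first block is a $(d-1)\times m$ matrix of generic linear forms. By Lemma 4.1 with $(a,b,k)=(s,1,m)$, the $C_{d-1}^{s-1}$ maximal minors $h_j$ of this block satisfy the basis assumption of Lemma 5.2. The second block occupies the remaining rows and columns and has generic rank-one coefficient matrices. All coefficient matrices of $\mathbf M$ have rank at most $m+1\le L$.

Since $\gamma_d\le\gamma_s$, Proposition 5.11 shows that the $s$-minors of the second block span a subspace $Z\subseteq\mathcal S_s$ of codimension $o(R^s)$. The span of the $d$-minors contains every $h_jZ$. Lemmas 5.2 and 5.1 now give $R_{\rm SD}\ge(1-o(1))\gamma_dIJ$.

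Finally, $R^*\sim(d!)^{-1/d}IJ$ and $(d!)^{-1/d}\le\mathrm e/d$. This yields both statements. ∎

## 6. Conclusion

We have determined the generic range of the SD condition exactly for many small tensors. We have determined it asymptotically for coupled tensors that satisfy the hypotheses of Theorem 2.3 and for a single large tensor with $L\le3$. In these cases the only obstruction, exactly or asymptotically, is the number of available minors. If all $I_n,J_n\ge4(L+1)$, then up to an absolute constant the range is the $\ell_{L+1}$-norm of the numbers $I_nJ_n/(L+1)$. So $N$ tensors of equal format multiply the range by a factor of order $N^{1/(L+1)}$.

Whether (2.2) is generically sufficient for every format remains open. In particular, we have not obtained the sharp constant for a single tensor with $L\ge4$, or for $1<N<(L+1)!$ large tensors of equal format. For a single tensor, it would be enough to prove that $\phi=1$ for the constant $k\times k$ matrix with entries $(k!)^{-1/k}$, for all $k\le L+1$.

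## References

[1] R. C. Bose and S. Chowla, *Theorems in the additive theory of numbers*, Comment. Math. Helv., 37 (1962/63), pp. 141–147.

[2] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[3] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[4] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803; arXiv:1808.02423.

[5] M. Green, *Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann*, in Algebraic Curves and Projective Geometry, Lecture Notes in Math. 1389, Springer, 1989, pp. 76–86.

[6] K. He, Q. Li, X. Sun, and J. Zhang, *Quantum Lovász local lemma: Shearer's bound is tight*, in Proceedings of STOC 2019.

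[7] A. Hirschowitz, *La méthode d'Horace pour l'interpolation à plusieurs variables*, Manuscripta Math., 50 (1985), pp. 337–388.

[8] M. Hochster and D. Laksov, *The linear syzygies of generic forms*, Comm. Algebra, 15 (1987), pp. 227–239.

[9] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proceedings of FOCS 2023; arXiv:2212.03851.

[10] R. M. Roth, *Maximum-rank array codes and their application to crisscross error correction*, IEEE Trans. Inform. Theory, 37 (1991), pp. 328–336.

[11] M. Sørensen and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 496–522.

[12] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.

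[13] B. Wang and R. Wang, *Joint mixability*, Math. Oper. Res., 41 (2016), pp. 808–826.
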